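# Best-response dynamics in the best-shot game: A square-root law for the time to equilibrium on arbitrary networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the best-shot game on a network of $n$ players who make no mistakes and who, in each round, switch to their best response with probability $q$. Mean field theory predicts that equilibrium is reached in about $1/q$ rounds. We determine the worst-case time over all networks and initial profiles, up to factors polylogarithmic in $n$. For $q$ bounded away from 1 and degrees at most $\Delta$, it is $1/q+\min\{\Delta,\sqrt{n/q}\}$. For constant $q$ and unrestricted degrees this gives $\sqrt n$, and the lower bound then holds even for independent random initial actions. The case $q=1/2$ is the two-state maximal independent set process of distributed computing, whose worst-case time was known only to lie between some power of $n$ and $n\log n$. More generally, we find the worst-case time when players start and stop contributing with two different probabilities, the second bounded away from 1. The best such rule needs about $n^{1/3}$ rounds, and letting the probabilities depend on a player's degree does not improve this exponent. The mean field time scale nevertheless holds on average: on every network, with high probability, the average player fails to best respond in only $O(q^{-1}\log^3 n)$ rounds.

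*List of abbreviations used*: BR (best response), MF (mean field), whp (with probability tending to 1 as $n\to\infty$)

## I. Introduction

The best-shot game is the basic model of a local public good [1,2]. Its pure Nash equilibria are the maximal independent sets of the network, and there are usually very many of them. An evolutionary refinement keeps those that myopic players actually reach, so it is informative only if they get there in reasonable time. Cimini [3] studied BR dynamics in which a fraction $q$ of the players revise in each round. In his MF equations $q$ only sets the unit of time, and the density of contributors relaxes in about $1/q$ rounds. He closes by noting that structured networks might behave differently. Here we find how long this dynamics can take when no assumption is made on the network.

Equilibrium selection in this game has also been studied through other MF approximations [4] and through stochastic stability [5]. If players revise one at a time, two sweeps through the population suffice on any network; see Hirvonen *et al.* [6]. Simultaneous revisions are harder, because neighbors can collide repeatedly. Penna and Viennot [7] prove polynomial bounds for network coordination games when the revision probability is slightly below the inverse of the maximum degree.

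The closest work comes from distributed computing, where BR with $q=1/2$ is called the two-state maximal independent set process. Giakkoupis and Ziccardi [8] proved a bound of $O(\Delta\log n)$ rounds on networks of maximum degree $\Delta$. They also proved polylogarithmic bounds for several classes of networks, and conjectured such a bound for all networks. Brinker, Emek and Louidor [9, Theorem 7.1] disproved the conjecture, giving networks and specially chosen initial profiles for which the time is at least some fixed power of $n$. To our knowledge the true exponent was unknown, and no sublinear upper bound was available.

We first describe the game and the dynamics, and then summarize our results.

### A. Framework

#### 1. Game

There are $n$ players on a fixed undirected network with degrees at most $\Delta$, where $1\le\Delta\le n-1$. We write $\bar N_i$ for the set consisting of player $i$ and her neighbors. Each player either cooperates, at a cost $c\in(0,1)$, or defects. Player $i$ receives a benefit of 1 if some member of $\bar N_i$ cooperates. The fraction of cooperators at time $t$ is $\rho(t)$.

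Player $i$ is *free* if nobody in $\bar N_i$ cooperates. She is *unsatisfied* if she is free, or if she cooperates and has a cooperating neighbor. The Nash equilibria are exactly the profiles with no unsatisfied player.

#### 2. Dynamics

Round $t$ leads from the profile at time $t$ to the profile at time $t+1$. Independently,

- each free player starts cooperating with probability $a$;
- each unsatisfied cooperator stops with probability $b$;
- all other players keep their actions.

The BR dynamics of [3], with independent revisions and no mistakes, is the case $a=b=q$. An unsatisfied player faces only two possible payoff comparisons. The family $(a,b)$ therefore contains every common rule in which satisfied players do not move and the others switch with a positive probability determined by the current payoffs of the two actions.

We denote by $T$ the first time at which the profile is a Nash equilibrium.

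#### 3. Analytical setting

Throughout, $\eta\in(0,1/2]$ is fixed and
$$0<a\le1,\qquad 0<b\le1-\eta,\qquad s:=1-b .$$
Some inertia is needed: with $a=b=1$, two linked cooperators alternate forever. The parameters $a,b,\Delta$ may depend on $n$. All estimates are uniform in them, implicit constants depend only on $\eta$, and $n$ is large. We make no MF approximation.

### B. Our contribution

Define
$$W=\max\bigl\{1,\min\{a\Delta,\sqrt{an}\}\bigr\},\qquad \tau=\frac1a+\frac Wb. \tag{1}$$
Our main result is that **the worst-case value of $T$, over networks and initial profiles, is $\tau$ up to factors polylogarithmic in $n$** (Propositions 1 and 2). For BR,
$$\tau\asymp\frac1q+\min\Bigl\{\Delta,\sqrt{\frac nq}\Bigr\}. \tag{2}$$
In particular the two-state process has worst-case time $n^{1/2+o(1)}$, and the bound of [8] is tight up to logarithms for $\Delta\le\sqrt n$.

When degrees are unrestricted and $an$ exceeds a fixed power of $\log n$, the square-root delay also occurs from independent random initial actions (Proposition 4). Optimizing over $a$ and $b$ lowers the exponent from $1/2$ to $1/3$, and degree-dependent rules cannot lower it further (Proposition 5). In contrast, the average player is unsatisfied for only $O((1/a+1/b)\log^3n)$ rounds on every network (Proposition 3).

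Sections II and III prove the upper and lower bounds. Section IV deals with welfare, and Section V with random initial conditions and optimal rules. Section VI compares the results with MF theory, and Section VII concludes.

## II. Convergence on arbitrary networks

**Proposition 1.** For every network with degrees at most $\Delta$ and every initial profile, with probability $1-O(n^{-2})$,
$$T=O\Bigl(\frac{\log n}{a}+\frac{W\log^2n}{b}\Bigr).$$

### A. Rounds as contests

While a player cooperates, none of her neighbors can start cooperating. Her set of cooperating neighbors can thus only shrink. When she starts, we may toss in advance the coins that tell her to stop, and call the index of the first success her *patience*. This gives the following description of the dynamics.

Let $A_t$ be the set of free players at time $t$. In round $t$ each of them draws an independent *mark* $Z$, which is 0 if she does not start and is her patience otherwise. Thus
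$$P(Z>j)=as^j,\qquad j=0,1,2,\dots$$
If $Z>0$ she *enters*, and cooperates at times $t+1,\dots,t+Z$. An entrant *wins* if her mark is strictly larger than the marks of all her free neighbors.

An entrant who does not win has a cooperating neighbor throughout those $Z$ times, so she defects at time $t+Z+1$. A winner outlasts her neighbors and cooperates forever. We treat the initial cooperators as the entrants of round $-1$.

Let $\sigma_i\ge-1$ be the first round in which a member of $\bar N_i$ wins. Player $i$ is never free after time $\sigma_i$, so
$$i\in A_t\quad\Longrightarrow\quad t\le\sigma_i. \tag{3}$$
Let $h_t(i)$ and $p_t(i)$ be the probabilities, given all earlier marks, that some member of $\bar N_i$ wins or enters, respectively, in round $t$.

The next estimate is a version of [8, Lemma 7]. Arguments of this kind go back to Luby [10].

**Lemma 1.** Let $K\ge1/a$, and let $S\subseteq A_t$ consist of players with at most $K$ free neighbors each. Given the past, some member of $S$ wins round $t$ with probability at least $\gamma\min\{1,|S|/K\}$, where $\gamma=\eta/16$.

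*Proof.* Keep only $\min\{|S|,\lfloor K\rfloor\}\ge\frac12\min\{|S|,K\}$ members of $S$. Let $j$ be the least integer such that $w:=as^j\le1/(4K)$. Since $a\ge1/K$, we have $j\ge1$ and $w\ge\eta/(4K)$.

For a retained player $i$, consider the event that her mark exceeds $j$, while the marks of her free neighbors and of the other retained players do not. It has probability at least $w(1-2Kw)\ge w/2$. These events are disjoint, and each produces a winner. ∎

Put $z=5\log n$.

**Lemma 2.** With probability $1-O(n^{-2})$ the following hold.

(i) For every $i$, $\sum_{0\le t<\sigma_i}h_t(i)\le z$.

(ii) For every $i$, the number $M_i$ of rounds $0\le t<\sigma_i$ in which a member of $\bar N_i$ enters is at most $z+2\sum_{0\le t<\sigma_i}p_t(i)$.

(iii) The first $n^3$ patiences drawn are all at most $\lceil z/b\rceil$.

*Proof.* Let $M_i(t)$ count the rounds in $[0,t)$ with an entry in $\bar N_i$. The processes
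$$\mathbf 1\{\sigma_i\ge t\}\exp\Bigl(\sum_{0\le t'<t}h_{t'}(i)\Bigr),\qquad \exp\Bigl(M_i(t)-2\sum_{0\le t'<t}p_{t'}(i)\Bigr)$$
are nonnegative supermartingales, because $(1-h)e^h\le1$ and $1+(e-1)p\le e^{2p}$. Each starts at a value at most 1, so it ever exceeds $e^z$ with probability at most $n^{-5}$. A union bound over $i$ gives (i) and (ii).

The patiences, listed in the order drawn, are independent and geometric. Each exceeds $\lceil z/b\rceil$ with probability at most $n^{-5}$, which gives (iii). ∎

### B. Crowded rounds are rare

By Lemma 1, a player can be held up for long only by neighbors who face many competitors. The key observation is that large groups of competitors can hardly be reused.

**Lemma 3.** Assume (i), and let $K\ge1/a$. The number of rounds in which the subnetwork induced by $A_t$ has maximum degree in $(K,2K]$ is $O(nz/K)$.

*Proof.* Take any $R$ such rounds. For each of them, choose a free player $o_t$ whose set $B_t$ of free neighbors satisfies $K<|B_t|\le2K$.

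If $t'<t$ are two of these rounds, the members of $B_{t'}\cap B_t$ are neighbors of $o_t$ and are free in round $t'$. Lemma 1 gives
$$h_{t'}(o_t)\ge\frac{\gamma\,|B_{t'}\cap B_t|}{2K}.$$
By (3), all such $t'$ precede $\sigma_{o_t}$. Hence (i) yields
$$\sum_{t'<t}|B_{t'}\cap B_t|\le\frac{2Kz}{\gamma}.$$
Let $m_i$ be the number of sets $B_t$ containing player $i$. By Cauchy–Schwarz,
$$\frac{(RK)^2}{n}\le\sum_im_i^2=\sum_{t,t'}|B_t\cap B_{t'}|\le R\Bigl(2K+\frac{4Kz}{\gamma}\Bigr).$$
Thus $R=O(nz/K)$. ∎

### C. Proof of Proposition 1

Work on the event of Lemma 2, and put $K_0=W/a\ge1/a$. Call a round *crowded* if some free player has more than $K_0$ free neighbors.

If $K_0\ge\Delta$, no round is crowded. Otherwise $W<a\Delta$, so $W\ge\sqrt{an}$ and $n/K_0\le W$. Summing Lemma 3 over $K=2^jK_0$, $j\ge0$, shows that there are $O(Wz)$ crowded rounds.

Fix a player $i$. In a round that is not crowded, with $m=|A_t\cap\bar N_i|$, Lemma 1 gives
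$$h_t(i)\ge\gamma\min\{1,am/W\}\ge\frac\gamma W\min\{1,am\}\ge\frac\gamma W\,p_t(i).$$
In crowded rounds we use $p_t(i)\le1$. Then (i) and (ii) give
$$\sum_{0\le t<\sigma_i}p_t(i)=O(Wz),\qquad M_i=O(Wz). \tag{4}$$
By (3), player $i$ draws at most $M_i+2$ patiences. Since $W\le\sqrt n$, fewer than $n^3$ are drawn altogether, so (iii) applies to all of them.

Each time $0\le t<\sigma_i$ is of one of three kinds.

- *Player $i$ is free and has at most $1/a$ free neighbors.* Lemma 1 gives $h_t(i)\ge\gamma a$, so there are at most $z/(\gamma a)$ such times.
- *Player $i$ is free and has more than $1/a$ free neighbors.* Then $p_t(i)\ge1/2$, so by (4) there are $O(Wz)$ such times.
- *Player $i$ is not free.* Some member of $\bar N_i$ is then cooperating, having entered without winning in round $-1$ or in one of the $M_i$ rounds. There are at most $(M_i+1)\lceil z/b\rceil$ such times.

Hence $\sigma_i=O(z/a+Wz^2/b)$. From time $\sigma_i+1+\lceil z/b\rceil$ on, the winner in $\bar N_i$ has no cooperating neighbor, so $i$ is satisfied forever. This holds for every $i$. ∎

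**Remark 1.** The square root comes from balancing two counts, both up to logarithms. A player's neighborhood can host about $aK$ failed contests with at most $K$ competitors per entrant. The whole network can host about $n/K$ rounds with larger contests.

## III. Slow networks

**Proposition 2.** There are a network on $n$ players with degrees at most $\Delta$ and an initial profile such that whp $T\ge\tau/\log^{30}n$.

If $W\ge\log^{29}n$, there are also such a network and profile for which, whp, all but $o(n)$ players are satisfied defectors up to time $W/(b\log^{29}n)$, whereas $\rho(T)=1-o(1)$.

We first assume $W\ge\log^{29}n$ and build a *clock*. This is a sequence of levels, each of which keeps the later ones inactive until the next one takes over. Slowing the process with a sequence of gadgets whose members become active together is an idea of [9]. To reach (1), each level must be small, and the handover must tolerate both late and permanent cooperators.

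### A. Construction

Put
$$r=\lceil\log^2n\rceil,\qquad L=\lfloor W/r^{13}\rfloor\ge r .$$
Let $u$ be the least integer with $s^u\le r^{-3}$, and put $\Lambda=s^{-u}$. Let $\theta$ be the least integer with $s^\theta\le1/(L\Lambda^3)$. Since $s\ge\eta$ and $s^u\ge1-ub$,
$$r^3\le\Lambda\le r^3/\eta,\qquad u\ge\frac1{2b},\qquad s^\theta\ge\frac{\eta}{L\Lambda^3}. \tag{5}$$

The clock has $L$ levels, each made of $r$ *teams*. A team $g$ consists of the following disjoint sets.

- A set of $\lceil r^2/(as^\theta)\rceil$ *rivals*.
- For each team $h$ in a later level, a set $O(g,h)$ of *guards assigned to $h$*. Its size is $\lceil r\Lambda/a\rceil$ if $h$ is in the next level, and $\lceil r\Lambda^2/a\rceil$ otherwise.

There are two kinds of links.

- A guard assigned to $h$ is linked to every member of $h$.
- A guard and a rival of the same level, whatever their teams, are linked independently with probability $1/r$.

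The random links play the role of a superimposed code [11].

By (5), a team has $O(Lr^{11}/a)$ members, and the same bound holds for the number of guards assigned to it. A level has $O(Lr^{12}/a)$ members. The maximum degree and the number $\nu$ of players are therefore
$$O(Lr^{12}/a)=O(\Delta/r),\qquad \nu=O(L^2r^{12}/a)=O(n/r^{14}). \tag{6}$$

### B. Typical marks

For each player $i$, sample in advance the mark $Z_i$ she will use the first time she is free. Call a guard *stubborn* if $Z_i>\theta$.

The expected number of stubborn guards assigned to a given team is at most
$$Lr\cdot\frac{2r\Lambda^2}{a}\cdot as^\theta\le\frac{2r^2}{\Lambda}\le\frac2r. \tag{7}$$
In the same way, the expected number belonging to a given level is at most $2r^3/\Lambda\le2$.

Call a team of level $\ell+1$ *clean* if, for each $j\ge0$, all guards of level $\ell-j$ assigned to it have $Z_i\le\min\{(j+2)u,\theta\}$.

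**Lemma 4.** Whp the following hold.

(A) Every $O(g,h)$ contains a guard with $Z_i>u$. If $h$ is at least two levels after $g$, it contains one with $Z_i>2u$.

(B) Every level after the first has a clean team.

(C) Every level has at most $r$ stubborn guards.

(D) For every guard $o$ and every team $g$ of her level, some rival $f$ in $g$ has $Z_f>\theta$, is linked to $o$, and is linked to no stubborn guard of that level except possibly $o$.

*Proof.* Each requirement in (A) fails with probability at most $e^{-r}$.

For (B), count the guards that prevent a given team from being clean. By (7), their expected number is at most
$$\frac2r+\frac{2r^2}{\Lambda}+\sum_{j\ge1}\frac{2r^2}{\Lambda^j}\le\frac8r .$$
Different teams have disjoint sets of assigned guards, so a level has no clean team with probability at most $(8/r)^r$.

A level violates (C) with probability at most $2^r/r!$.

For (D), condition on guard marks satisfying (C). The rivals of $g$ qualify independently, each with probability at least
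$$as^\theta\,r^{-1}(1-1/r)^r\ge\frac{as^\theta}{4r}.$$
So none qualifies with probability at most $e^{-r/4}$.

There are $O(n^2)$ requirements in all, and $r\ge\log^2n$. A union bound completes the proof. ∎

### C. The clock runs

At time 0, let the players of level 1 with $Z_i>0$ cooperate, with patience $Z_i$, and let everybody else defect. We regard level 1, and no other level, as free at time $t_1=-1$.

**Lemma 5.** Whp there are times $t_1<\dots<t_L$, with $u<t_{\ell+1}-t_\ell\le2u+1$, such that for every $\ell$:

(a) No player of level $\ell$ or later is free before $t_\ell$, and all of them defect at $t_\ell$. Those who are free at $t_\ell$ form a nonempty union of teams of level $\ell$.

(b) A guard of level $\ell$ who is not free at $t_\ell$ is never free and never cooperates afterwards. A non-stubborn guard $i$ of level $\ell$ is never free after $t_\ell$ and never cooperates after $t_\ell+Z_i$.

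*Proof.* Condition on links and first marks satisfying Lemma 4. Statement (a) holds for $\ell=1$. Suppose that (a) holds up to level $\ell$ and (b) up to level $\ell-1$. Fix a team $g$ that is free at $t_\ell$. All free players of level $\ell$ use their first marks in this round.

*Proof of (b).* The neighbors of level $\ell$ in earlier levels are the guards assigned to its teams. If one of them is free at $t_\ell$, then by induction she is stubborn and has already used her first mark, so she draws a fresh one. Say that an *accident* occurs if such a mark exceeds $\theta$. By (C), the total probability of an accident over all steps of the induction is at most $Lr\,s^\theta\le r/\Lambda^3=o(1)$. Assume there is none.

Let $o$ be a guard of level $\ell$ who is not stubborn, or is not free at $t_\ell$. The rival $f\in g$ given by (D) has a mark above $\theta$, while all her free neighbors have marks at most $\theta$. So $f$ wins. Since $o$ is linked to $f$, statement (b) follows.

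*Proof of (a) for $\ell+1$.* Let $t_{\ell+1}$ be the first time at which a player beyond level $\ell$ is free. Up to and including that time all such players defect. Each team beyond level $\ell$ is therefore wholly free if none of its assigned guards cooperates, and has no free member otherwise.

By (A), the guards of $g$ block every team of level $\ell+1$ at times $t_\ell+1,\dots,t_\ell+u+1$. They block every later team through time $t_\ell+2u+1$.

Now take a clean team of level $\ell+1$. By (b), a guard of level $\ell-j$ assigned to it does not cooperate after time
$$t_{\ell-j}+(j+2)u\le t_\ell+2u .$$
Hence $t_\ell+u+1<t_{\ell+1}\le t_\ell+2u+1$. At time $t_{\ell+1}$ all levels beyond $\ell+1$ are still blocked. This proves (a). ∎

### D. Proof of Proposition 2

Suppose first that $W\ge\log^{29}n$. Take $\lfloor n/\nu\rfloor$ independent copies of the clock and of its initial profile, and leave the other players isolated. By (6), degrees are at most $\Delta$ and only $o(n)$ players are isolated. By Markov's inequality, whp the conclusion of Lemma 5 holds in all but a vanishing fraction of the copies.

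In such a copy $t_\ell\ge(\ell-1)u$ for $\ell\ge2$. All levels $\ell>L/r+1$ therefore consist of satisfied defectors up to time
$$\frac{Lu}{r}\ge\frac{W}{4br^{14}}\ge\frac{W}{b\log^{29}n}.$$
By the set sizes above, a team has at most $2/\Lambda$ guards per rival, and all teams have equally many rivals. These levels thus contain all but a vanishing fraction of the copy.

In the final equilibrium of such a copy, all non-stubborn guards defect. Rivals are linked only to guards, so every rival without a stubborn neighbor cooperates. By (7) and the bound following it, a rival has a stubborn neighbor with probability at most $2/r+2/r$. Hence $\rho(T)=1-o(1)$ whp, and in particular $T>W/(b\log^{29}n)$.

By averaging, we can fix the links and the initial profile without lowering the probability of these conclusions. This proves the second statement. It also proves the first when $W\ge\log^{29}n$ and $W/b\ge1/a$.

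Two cases remain. If $1/a>W/b$, then $\tau\le2/a$, and an isolated defector gives $P(T\le t)\le at$. If $W/b\ge1/a$ and $W<\log^{29}n$, then $\tau\le2\log^{29}n/b$, and two linked cooperators give $P(T\le t)\le2bt$. Both probabilities tend to zero at $t=\tau/\log^{30}n$. ∎

**Remark 2.** Stubborn guards may cooperate forever, and each of them may disable the team she is assigned to. The clock survives because a level needs only one clean team. The first teams to become free also silence the guards of the others, so late teams cannot disturb the timing.

## IV. Analysis of global welfare

An unsatisfied player forgoes a payoff of $c$ or $1-c$ relative to her best response. Let $U$ be the number of pairs $(i,t)$ such that player $i$ is unsatisfied at time $t$. The total regret of the population is at most $U$, and the next result shows that it stays small even when $T$ is large.

**Proposition 3.** For every network and every initial profile, whp the total number of changes of action is $O(n\log^3n)$, and
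$$\frac Un=O\Bigl(\Bigl(\frac1a+\frac1b\Bigr)\log^3n\Bigr).$$

*Proof.* Assume (i) of Lemma 2. We first bound $\sum_t|A_t|$. By Lemma 1 and (3), each player is free with at most $1/a$ free neighbors in at most $1+z/(\gamma a)$ rounds.

For $K=2^j/a$ with $j\ge1$, call $t$ a *$K$-round of $i$* if $i$ is free at time $t$ and her number of free neighbors is in $(K/2,K]$. Only the $O(\log n)$ values with $K<2n$ matter. Fix one, and let $R_i$ be the number of $K$-rounds of $i$. Again by Lemma 1, $R_i\le1+zK/\gamma$. We claim that for every integer $R\ge1$,
$$|\{i:R_i>R\}|\le\frac{2nz}{\gamma R}. \tag{8}$$

This is trivial unless $R>2z/\gamma$, so assume that inequality. For each $i$ with $R_i>R$, let $Y_i$ be her set of free neighbors in her $(R+1)$-th $K$-round. For a player $y$, let $S_y=\{i:y\in Y_i\}$. By (3), the first $R$ of the $K$-rounds of each $i\in S_y$ precede $\sigma_y$.

Choose $D=\min\{|S_y|,\lfloor K\rfloor\}$ members of $S_y$. In each round, apply Lemma 1 to the chosen players for whom it is a $K$-round. This gives
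$$z\ge\sum_{0\le t<\sigma_y}h_t(y)\ge\frac{\gamma DR}{K}.$$
Thus $D\le zK/(\gamma R)<K/2\le\lfloor K\rfloor$, which forces $D=|S_y|$. Counting the pairs $(i,y)$ with $y\in Y_i$,
$$\frac K2\,|\{i:R_i>R\}|\le\sum_y|S_y|\le\frac{nzK}{\gamma R},$$
and (8) follows.

Summing (8) over $R\le1+zK/\gamma$ gives $\sum_iR_i=O(n\log^2n)$. Summing over $K$,
$$\sum_t|A_t|=O\bigl(a^{-1}n\log n+n\log^3n\bigr). \tag{9}$$

Let $E_t$ be the number of entries in rounds $0,\dots,t-1$. As in Lemma 2, $\exp\bigl(E_t-2a\sum_{t'<t}|A_{t'}|\bigr)$ is a supermartingale. By (9), whp there are $O(n\log^3n)$ entries, which also bounds the number of changes of action.

Finally, during one spell of cooperation a player is unsatisfied for at most her patience. By Chebyshev's inequality, the first $m$ patiences sum to at most $2m/b$ with probability at least $1-1/m$. Cooperators therefore contribute $O(b^{-1}n\log^3n)$ to $U$ whp. Adding (9) finishes the proof. ∎

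**Remark 3.** For BR, it follows that more than $\varepsilon n$ players are unsatisfied in only $O(\varepsilon^{-1}q^{-1}\log^3n)$ rounds. These approximate equilibria can be very different from the final one. In the second part of Proposition 2, the average payoff is $1-o(1)$ up to time $W/(b\log^{29}n)$, but it is $1-c+o(1)$ at equilibrium.

## V. Extension: Random initial conditions and optimal rules

### A. Random initial conditions

In [3] the initial cooperators are chosen at random. This does not prevent the square-root delay.

**Proposition 4.** Fix $\rho_0\in[0,1]$, and suppose that $\sqrt{an}\ge\log^{29}n$. There is a network on $n$ players, with unrestricted degrees, on which the following holds. If the players initially cooperate independently with probability $\rho_0$, then whp
$$T\ge\frac{\sqrt{an}}{b\log^{29}n}.$$

*Proof.* Build one clock with $\Delta=n-1$, so that $W=\sqrt{an}$. Call its player set $S_0$. Add sets $S_1,S_2,S_3$, without internal links, with $|S_j|=r^j\nu$. Join $S_1$ completely to $S_0$, join $S_2$ completely to levels $2,\dots,L$, and join $S_3$ completely to $S_1\cup S_2$. By (6) this uses $o(n)$ players; leave the others isolated.

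If $\rho_0>0$, put $p=\rho_0$. If $\rho_0=0$, the actions after one round are independent with density $a$; restart time there and put $p=a$. In both cases $p\nu\to\infty$.

Let $m_j$ be the largest initial patience in $S_j$, and let $\omega=r^{1/3}$. For integers $t\ge0$,
$$P(m_j>t)\le|S_j|ps^t,\qquad P(m_j\le t)\le\exp(-|S_j|ps^t).$$
Hence whp $\eta/\omega\le|S_j|ps^{m_j}\le\omega$ for $j=0,\dots,3$. Dividing consecutive estimates,
$$1<\eta r^{1/3}\le s^{-(m_{j+1}-m_j)}\le r^{5/3}/\eta<\Lambda .$$
So $m_0<m_1<m_2<m_3$ and $m_2\le m_1+u$.

A most patient member of $S_3$ wins. The members of $S_1\cup S_2$ therefore stop when their initial patience ends, and are never free. No clock player wins initially, and none is free before time $m_1$. At time $m_1$ the whole clock defects, level 1 is free, and $S_2$ still blocks all other levels.

This is statement (a) of Lemma 5 with $t_1=m_1$. The first marks of the clock are still unused. The set $S_2$ blocks only whole teams, and it defects permanently from time $t_1+u$ on. The induction in Lemma 5 thus applies unchanged, giving $T>t_L\ge(L-1)u\ge W/(b\log^{29}n)$. Fix the random links by averaging. ∎

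### B. The fastest rule

In the informational setting of [2], a player knows her own degree. It is then natural to allow probabilities $a(k)\in(0,1]$ and $b(k)\in(0,1-\eta]$ that depend on her degree $k$, and also on $n$.

**Proposition 5.** With $a=n^{-1/3}$ and $b=1/2$, whp $T=O(n^{1/3}\log^2n)$ for every network and initial profile. Conversely, for any functions $a(k)$ and $b(k)$ as above, there are a network on $n$ players and an initial profile such that whp $T\ge n^{1/3}/\log^{31}n$.

*Proof.* The first statement follows from Proposition 1.

For the second, let $k=\lfloor n/3\rfloor$, $a=a(k)$ and $b=b(k)$. Apply Proposition 2 with $k$ players and $\Delta=k-1$. If $a\le k^{-1/3}$, then $\tau\ge1/a\ge k^{1/3}$. Otherwise $\tau\ge W=\sqrt{ak}\ge k^{1/3}$.

Add one cooperator linked to $k$ new defectors. Link each original player to enough of these defectors to make her degree exactly $k$, and leave the remaining players isolated. The new cooperator and her $k$ neighbors never change action. The original players therefore follow the rule $(a,b)$ on the original network, and whp $T\ge k^{1/3}/\log^{30}k\ge n^{1/3}/\log^{31}n$. ∎

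**Remark 4.** For degrees at most $\Delta$, the minimum of (1) over $a$ and $b$ has order $\min\{\sqrt\Delta,n^{1/3}\}$. It is attained by players who are slow to volunteer and quick to withdraw. Additional memory can do much better: with more states per player and knowledge of the maximum degree, $O(\log n)$ rounds suffice [12].

## VI. Comparison with mean field theory

For Erdős–Rényi networks of mean degree $\bar k$, the MF equation of [3] is
$$\dot\rho/q=e^{-\bar k\rho}-\rho .$$
Its right-hand side has derivative at most $-1$, so $\rho(t)$ approaches its limit at least as fast as $e^{-qt}$. Our results show which parts of this prediction carry over to arbitrary networks, up to polylogarithmic factors and for $q\le1-\eta$.

The scale $1/q$ always bounds the time for which the average player is unsatisfied. It bounds the time to equilibrium on all networks of degree at most $\Delta$ exactly when $q\Delta$ is at most polylogarithmic in $n$. Indeed, for $q\Delta\ge1$ we have $\sqrt{q\Delta}\le W\le q\Delta$, and $\tau\asymp W/q$.

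Beyond that range $q$ is more than a unit of time. With unrestricted degrees and $q\ge1/n$, multiplying the revision probability by a large factor reduces the worst-case time only by the square root of that factor. By Proposition 2, the delay can be seen in $\rho(t)$ itself, and not only in the actions of a few late players.

## VII. Conclusion

We have determined, up to polylogarithmic factors, the worst-case time to equilibrium in the best-shot game for all starting probabilities and all stopping probabilities bounded away from 1. Ordinary BR with constant $q<1$ needs about $\sqrt n$ rounds, and the best rule of the family needs about $n^{1/3}$. Both the upper bound and the welfare estimate rest on one fact: a player who is still free cannot have had many neighbors with a good chance of winning earlier contests.

Several questions remain. We have not optimized the logarithmic factors, and we have not treated $b\to1$ or mistakes. For random initial actions, our lower bound matches the upper bound only when degrees are unrestricted. Finally, a player who observes how many of her neighbors cooperate could condition on that number, although it does not affect her payoff. We do not know whether a memoryless rule using this information can beat $n^{1/3}$ on every network.
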